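\documentclass[conference,9pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\AVG}{\mathsf{AVG}}

\begin{document}

\title{Optimal Decentralized Optimization with Compression without Local Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the $\mathcal O(1/T)$ rate of compressed decentralized non-convex optimization does not require smooth local objectives. We propose a modular compressed gradient descent (MoCoGD) algorithm, in which agents add their rounded gradients modulo an integer. Suppose that only the \emph{average} objective is $L$-smooth, with initial gap $\Delta$. On any graph with $n$ agents and diameter $D$, and for any $\delta$-contractive compressor, $T$ rounds give a mean squared gradient norm of $\mathcal O((D+\log n)L\Delta/(\delta T))$. No measure of heterogeneity enters this bound, and the algorithm does not know $\delta$. For $\delta\le1/2$ we prove a matching lower bound on every graph, valid for all randomized algorithms. A variant replaces $L$ by the Hessian dissimilarity between one agent and the average.
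\end{abstract}

\section{Introduction}
Consider $n\ge2$ agents at the vertices of a connected undirected graph $\mathcal G=(V,E)$, with $V=\{1,\dots,n\}$. They seek a stationary point of
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the differentiable, possibly non-convex function $f_i$ is available only to agent $i$. Such problems arise when a model is trained on data that must stay on separate devices. When $d$ is large, messages are compressed, and the quality of the compressor is described by a contraction parameter $\delta\in(0,1]$.

Compressing differences, as in CHOCO-SGD \cite{choco}, makes exact convergence possible. Liu, Yau and Wai \cite{ticopd} built this mechanism into the primal-dual algorithm TiCoPD. They proved $\mathcal O(1/T)$ bounds on the squared gradient norm and the consensus error without assuming bounded gradient heterogeneity. Their step size is of order $\delta^3$, which gives the rate $\mathcal O(\delta^{-3}/T)$, and they asked for a better dependence on $\delta$. Their later paper \cite{ticopd2} obtains $\mathcal O(\delta^{-2}/T)$. In terms of the spectral gap $\rho$, BEER \cite{beer} and MoTEF \cite{motef} achieve $\mathcal O(\delta^{-1}\rho^{-3}/T)$ with exact gradients. The recent CED-EF \cite{cedef} achieves $\mathcal O(\delta^{-1}\rho^{-2}/T)$, plus a term in the initial heterogeneity. For averaging, Ascent-gossip \cite{ascent} halves the error in $\mathcal O(\delta^{-1}\rho^{-1/2}\log(2/\rho))$ rounds. Lower bounds are known for compression with a server \cite{huang} and for uncompressed networks \cite{sunhong,ludesa}.

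The optimization guarantees above still restrict heterogeneity, because they require \emph{every} $f_i$ to be $L$-smooth. Their rates are governed by the worst local curvature, which may be far larger than that of $f$, or unbounded. With exact communication this restriction can be avoided by summing gradients along a tree; see, e.g., \cite{tyurin}. With lossy communication, each error is proportional to a local vector, and it does not cancel when the local vectors do.

This paper removes the restriction and determines the resulting optimal rate. Our contributions are:
\begin{itemize}[leftmargin=*]
\item We propose the {\bf Mo}dular {\bf Co}mpressed {\bf G}radient {\bf D}escent (MoCoGD) algorithm. It satisfies both conclusions of the main theorem of \cite{ticopd} when only $f$ is smooth, at the rate $\mathcal O((D+\log n)L\Delta/(\delta T))$. On a ring the factor in front of $L\Delta/T$ is $n/\delta$, against $n^6/\delta$ in \cite{beer,motef} and $n^4/\delta$ in \cite{cedef}.
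\item We prove that this rate is optimal up to an absolute constant on every connected graph, for all $\delta\le1/2$. The lower bound needs no linear-span or zero-respecting restriction.
\item We show that $L$ can be replaced by the Lipschitz constant of $\nabla f-\nabla f_1$. Then not even $f$ has to be smooth.
\end{itemize}
To our knowledge, these are the first rates for general contractive compressors that are independent of the local smoothness constants.

\section{Problem Statement}\label{sec:model}
We use the communication model of \cite{ticopd}. In round $t=1,2,\dots$, agent $i$ chooses one input $u_i^t\in\R^d$. The compressed vector $q_i^t=\hat Q(u_i^t;\xi_i^t)$ is then seen by $i$ and its neighbors. Nothing else is transmitted, so there are no uncompressed headers or acknowledgments. Cost is measured in rounds. The agents start at a common point $x^0$. In place of a mixing matrix, they are given a breadth-first spanning tree of $\mathcal G$ rooted at agent $1$.

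A small example shows why a new algorithm is needed. Take $n=2$, $d=1$ and $f_{1,2}(x)=(1\pm\nu)x^2/2$, so that $f(x)=x^2/2$ for every $\nu$. Without compression, TiCoPD with fixed parameters and primal step size $\alpha$ is a linear recursion. Its matrix has the form $A_0+\alpha\nu\,\mathrm{diag}(-1,1,0,0)$, whose spectral radius tends to infinity with $\nu$. Hence no tuning based on $f$ alone makes it stable. We want one guarantee that holds for all ways of splitting $f$ among the agents.

\section{Proposed MoCoGD Algorithm}
Smoothness of $f$ tells the agents roughly where the \emph{sum} of their gradients lies, although it says nothing about the summands. It is therefore enough to learn the sum modulo a coarse lattice. We need three ingredients: exact transmission of short strings through $\hat Q$, pipelined modular addition, and a decoding rule. Throughout,
\[
b:=11+\lceil2\log_2n\rceil,\qquad M:=2^{bd}.
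\]

\vspace{.1cm}
\noindent{\bf Exact Packets.} Fix $2^d$ codewords in the closed unit ball of $\R^d$ with pairwise distances greater than $1/2$. They exist by comparing volumes, since the closed balls of radius $1/2$ around a maximal such set cover the unit ball. A \emph{packet} is a number in $\{0,\dots,2^d-1\}$, identified with a codeword $c$. A \emph{slot} is an odd round followed by an even round. To send $c$, an agent sets $\hat c=0$ and proceeds as follows.
\begin{itemize}[leftmargin=*]
\item In each odd round it inputs $c-\hat c$ and adds the output to $\hat c$. If $\|c-\hat c\|>1/4$ afterwards, it inputs $0$ in the even round.
\item As soon as an odd round ends with $\|c-\hat c\|\le1/4$, it switches to inputting a fixed unit vector in even rounds and $0$ in odd rounds. The packet ends at the first nonzero output in an even round.
\end{itemize}
An idle agent inputs $0$. A neighbor adds up the odd-round outputs. When it sees a nonzero even-round output, it decodes the nearest codeword and resets its sum.

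\vspace{.1cm}
\noindent{\bf Pipelined Addition.} Suppose agent $i$ holds $w_i\in\{0,\dots,M-1\}$, written as $b$ digits in base $2^d$, least significant first. In the routine $\SUM$, each agent sends $2b$ packets in order, each as early as possible.
\begin{itemize}[leftmargin=*]
\item For $\ell\le b$, it waits for packet $\ell$ of all its children. It adds these to digit $\ell$ of $w_i$ and to its carry, which is initially $0$. After division by $2^d$, it sends the remainder and keeps the quotient as the new carry.
\item For $\ell>b$, it waits for packet $\ell$ of its parent and repeats it. The root repeats its own packet $\ell-b$.
\end{itemize}
The first $b$ packets of an agent are the digits of the sum over its subtree, modulo $M$. Thus every agent learns $\sum_iw_i\bmod M$. An agent finishes the call when its last packet ends, and may then start the next call.

\vspace{.1cm}
\noindent{\bf Modular Averaging.} Let $\mathcal Z=\{z\in\mathbb Z^d:\|z\|_1\le9nd\}$. Fix $a\in\mathbb Z^d$ such that $z\mapsto\langle a,z\rangle\bmod M$ is injective on $\mathcal Z$; see Lemma~\ref{lem:avg}. Given local vectors $v_i$, a common center $p$ and a common radius $r>0$, the routine $\AVG(v_1,\dots,v_n;p,r)$ sets
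\begin{equation}\label{eq:round}
\sigma=\frac{r}{8\sqrt d},\qquad z_i=\mathrm{round}\Big(\frac{v_i-p}{\sigma}\Big),
\end{equation}
where each coordinate is rounded to a nearest integer. It runs $\SUM$ on $w_i=\langle a,z_i\rangle\bmod M$, finds the $z\in\mathcal Z$ with the resulting residue, and returns $p+\sigma z/n$. The output is accurate whenever the average of the $v_i$ is within $r$ of $p$, however large the $v_i$ are.

Algorithm~\ref{alg} maintains a radius $r_k\ge\|\nabla f(x^k)\|$. It takes a step when the decoded gradient is large compared with $r_k$, and otherwise refines the grid.

\begin{algorithm}[t]
\caption{MoCoGD (run by every agent $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x^0$, $L$, and $r_0>0$ with $r_0\ge\|\nabla f(x^0)\|$.
\FOR{$k=0,1,\dots$}
\STATE Evaluate $\nabla f_i(x^k)$ and take part in
\[
g^k=\AVG(\nabla f_1(x^k),\dots,\nabla f_n(x^k);0,r_k).
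\]
\IF{$\|g^k\|\ge r_k/4$}
\STATE \emph{Move:} $x^{k+1}=x^k-g^k/L$ and $r_{k+1}=\frac94\|g^k\|$.
\ELSE
\STATE \emph{Refine:} $x^{k+1}=x^k$ and $r_{k+1}=r_k/2$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Several ingredients have precedents. Encoding a sum without its summands goes back to K\"orner and Marton \cite{km}. The closest use in learning is by Bonawitz et al.\ \cite{bonawitz}, who reduce quantized updates modulo an integer for secure aggregation at a server, and tune the scale statistically to make overflow rare. Integer aggregation is analyzed in \cite{intsgd}, and \cite{moniqua,davies} use modular quantization for vectors that are close to each other. Repeated compression of a residual appears in \cite{choco,huang,ticopd}, adaptive quantizer ranges in \cite{zoom}, and aggregation on trees in \cite{scaman,ludesa,tyurin}. Our contribution is an error-free implementation over an unknown contractive compressor whose round complexity is optimal.
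\end{remark}

\section{Convergence Analysis}
This section states the guarantees, which are proved in the appendices. The assumptions concern the objective, the graph and the compressor.

\begin{assumption}\label{as:f}
Each $f_i$ is differentiable. The gradient of the average $f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.
\end{assumption}
\noindent The smoothness requirement follows from the one in \cite{ticopd}. Here the $f_i$ need not have Lipschitz gradients or be bounded below.

\begin{assumption}\label{as:g}
The graph is connected and has diameter $D$.
\end{assumption}
\noindent Connectivity is equivalent to the spectral assumption of \cite{ticopd}.

\begin{assumption}\label{as:q}
Let $\mathcal F_{t-1}$ be the history before the compression in round $t$. For some $\delta\in(0,1]$ and all $i,t$,
\[
\E\big[\|q_i^t-u_i^t\|^2\mid\mathcal F_{t-1}\big]\le(1-\delta)^2\|u_i^t\|^2 .
\]
\end{assumption}
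\noindent This is the contraction property used in \cite{ticopd}. It allows bias and dependence between agents.

Let $\X_i^t$ be the iterate held by agent $i$ after \emph{round} $t$, and let $\bar\X^t$ be the network average. Put $G_0=\|\nabla f(x^0)\|$ and
\begin{equation}\label{eq:R}
R:=\frac{4\ln n+20(D+b)}{\delta}\le\frac{260\,(D+\ln n)}{\delta}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f}--\ref{as:q}, Algorithm~\ref{alg} satisfies, for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\X^t)\|^2&\le\frac RT\Big(27L\Delta+G_0^2\log_2\frac{r_0}{G_0}\Big),\label{eq:grad}\\
\frac1T\sum_{t=0}^{T-1}\E\sum_{i=1}^n\|\X_i^t-\bar\X^t\|^2&\le\frac{nR\Delta}{LT},\label{eq:cons}
\end{align}
where the logarithmic term is $0$ if $G_0=0$. The bound \eqref{eq:grad} also holds with $\max_i\|\nabla f(\X_i^t)\|^2$ on the left.

Moreover, for $\epsilon>0$, the first index $K$ with $r_K\le\epsilon$ satisfies $\|\nabla f(x^K)\|\le\epsilon$ and
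\begin{equation}\label{eq:K}
K\le27L\Delta/\epsilon^2+\lceil\log_2^+(r_0/\epsilon)\rceil .
\end{equation}
For each $s>0$, all agents have computed $x^K$ within $KR+2s/\delta$ rounds with probability at least $1-e^{-s}$.
\end{theorem}

Since $G_0^2\le2L\Delta$, the choice $r_0=\sqrt{2L\Delta}$ is always valid. As $G_0^2\log_2(r_0/G_0)\le r_0^2/2$, it gives
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\X^t)\|^2=\mathcal O\Big(\frac{(D+\log n)L\Delta}{\delta T}\Big).
\end{equation}
The number \eqref{eq:K} of gradient evaluations per agent depends on neither the graph nor the compressor. For the quantizer with $s\le\sqrt d$ levels considered in \cite{ticopd}, the factor $d^{1.5}/s^3$ obtained there becomes $\sqrt d/s$.

If no bound on $G_0$ is available, the agents can compute one. For $j=0,1,\dots$ they use $\SUM$ to count the agents with $\|\nabla f_i(x^0)\|>2^j$, and set $r_0=2^j$ at the first zero count. This is a one-time cost of $1+\lceil\log_2^+\max_i\|\nabla f_i(x^0)\|\rceil$ calls.

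\vspace{.1cm}
\noindent{\bf Optimality.} In a \emph{$J$-query algorithm}, each agent $i$ evaluates $(f_i,\nabla f_i)$ at up to $J$ points before the first round and after each round. Its query points and compressor inputs are arbitrary measurable functions of its own history and of a shared random seed. The output may depend on the histories of all agents, so it can be any $\bar\X^t$ with $t\le T$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Fix any connected graph with $n\ge2$, any $\delta\in(0,1/2]$, $L,\Delta>0$ and integers $J,T\ge1$. There exist a dimension $d$, a compressor satisfying Assumption~\ref{as:q}, and a distribution over $C^\infty$ functions $(f_i)$ satisfying Assumption~\ref{as:f}, such that the output $\hat x$ of every $J$-query algorithm after $T$ rounds obeys
\[
\E\|\nabla f(\hat x)\|^2\ge c_0L\Delta\min\Big\{1,\frac{D+\ln n}{\delta T}\Big\}.
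\]
\end{theorem}
\noindent Returning either $x^0$ or $\bar\X^t$ at a uniformly random $t<T$ attains this bound up to a constant, by \eqref{eq:rate}. Thus the two theorems determine the minimax rate on every graph.

\vspace{.1cm}
\noindent{\bf Similar Data.} The routine $\AVG$ needs regularity only of the average it computes. We can therefore apply it to $\nabla f-\nabla f_1$ and let agent~$1$ treat $f_1$ exactly. Using a local objective as a model in this way is due to \cite{dane}; see \cite{bylinkin} for compressed methods with a server.

\begin{theorem}\label{thm:sim}
Let Assumptions~\ref{as:g} and \ref{as:q} hold. Suppose that the $f_i$ are continuously differentiable, $f(x^0)-\inf f\le\Delta$, and $h:=f-f_1$ has a $\tau$-Lipschitz gradient, $\tau>0$. Given $\epsilon>0$ and $r_0\ge\max\{\epsilon,4\|\nabla h(x^0)\|\}$, the variant in Appendix~\ref{app:sim} produces at agent $1$ a point $z$ with $\|\nabla f(z)\|\le\epsilon$. Its expected number of rounds is at most
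\[
3R\big(144\,\tau\Delta/\epsilon^2+\log_2(24r_0/\epsilon)\big).
\]
\end{theorem}
\noindent Under the assumptions of \cite{ticopd} one can always take $\tau=2L$, and $\tau$ is much smaller when a single agent has representative data. In exchange, that agent solves a local subproblem in each iteration.

\begin{remark}\label{rem:limits}
The results have three limitations. First, MoCoGD relies on a fixed rooted tree, which gossip methods do not need. Second, if the graph is an expander and all $f_i$ are $\mathcal O(L)$-smooth, the network factor of \cite{beer,cedef} is constant while ours is $\log n$. Theorem~\ref{thm:lower} shows that this logarithm is unavoidable once local smoothness is dropped. Third, decoding as described uses exhaustive search. For an explicit alternative, take $b=\lceil\log_2(18nd+1)\rceil$ and $a_j=2^{b(j-1)}$. Then $z$ is read off digit by digit, and $\log n$ becomes $\log(nd)$ in the upper bounds. The codebook can likewise be an efficiently decodable binary code of constant rate and relative distance \cite{justesen}, scaled to entries $\pm d^{-1/2}$. A residual of norm $\theta$ corrupts at most $\theta^2d$ signs, so only constants change.
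\end{remark}

\section{Conclusions}
Smoothness of the average objective suffices for decentralized non-convex optimization with any contractive compressor. For $\delta\le1/2$, the optimal overhead relative to gradient descent is $\Theta((D+\log n)/\delta)$ on every connected graph. Our results are theoretical, and we have not evaluated MoCoGD numerically. Extending them to time-varying graphs remains open.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
We analyze the three routines and then the outer iteration.

\begin{lemma}\label{lem:packet}
Almost surely, every packet ends and is decoded correctly. Its duration $S$, in slots, satisfies $\E[e^{\delta S}\mid\mathcal F]\le e^4$, where $\mathcal F$ is the history at its start.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:q}, input $0$ gives output $0$ almost surely. So a listener holds the same $\hat c$ as the sender, and sees a nonzero even-round output only when $\|c-\hat c\|\le1/4$. Then $c$ is the unique nearest codeword.

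Condition on $\mathcal F$. Let $S_1\ge1$ be the number of odd rounds until the residual has norm at most $1/4$. Let $S_2\ge1$ be the number of times the unit vector is input. Then $S=S_1+S_2-1$. Write $\varepsilon_k$ for the residual after $k$ odd rounds. For $k\ge1$,
\[
\E[\|\varepsilon_k\|^2\mathbf 1_{S_1>k}]\le(1-\delta)^2\,\E[\|\varepsilon_{k-1}\|^2\mathbf 1_{S_1>k-1}].
\]
Since $\|\varepsilon_0\|\le1$, Markov's inequality gives $\PP(S_1>k)\le16e^{-2\delta k}$. Hence $\PP(e^{\delta(S_1-1)}>y)\le\min\{1,16/y^2\}$ for all $y>0$, and integration gives $\E e^{\delta(S_1-1)}\le8$.

A zero output on a unit input has squared error $1$, so its conditional probability is at most $e^{-2\delta}$. Given the first stage, we thus have $\PP(S_2>k)\le e^{-2\delta k}$, and in the same way $\E e^{\delta(S_2-1)}\le2$. Therefore $\E e^{\delta S}\le16e^\delta\le e^4$.
\end{proof}

\begin{lemma}\label{lem:time}
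In a sequence of calls to $\SUM$, let $T_k$ be the round in which the last agent finishes its $k$th call, with $T_0=0$. Then $\E[T_{k+1}-T_k]\le R$ and $\PP(T_K>KR+2s/\delta)\le e^{-s}$. No agent finishes call $k+1$ before all agents have finished call $k$.
\end{lemma}
\begin{proof}
We use a delay-sequence argument, as in packet routing \cite{leighton}. Denote packet $\ell$ of agent $i$ in a given call by $(i,\ell)$. Draw an arc from each packet to the next packet of the same agent, and to each packet that waits for it. This digraph is acyclic. A packet starts in the slot after its last predecessor ends.

A \emph{chain} is a directed path within one call from some $(i,1)$ to some $(j,2b)$. It has $2b-1$ arcs that increase $\ell$. Its other arcs are at most $D$ hops towards the root, followed by at most $D$ hops away from it. So it contains at most $2(D+b)$ packets. It is determined by $i$, $j$ and the binary string that records which arcs are hops. Hence each call has at most $n^24^{D+b}$ chains.

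Along a fixed path, each packet starts at a stopping time after the previous one has ended. Lemma~\ref{lem:packet} and the tower property show that the total duration $W$ of a path with $m$ packets satisfies $\E e^{\delta W}\le e^{4m}$. Summing over the chains of one call,
\begin{equation}\label{eq:chains}
\sum_{\rm chains}\E e^{\delta W}\le n^24^{D+b}e^{8(D+b)}\le e^{\delta R/2}.
\end{equation}

Start from the packet of call $k+1$ that ends last, and repeatedly pass to a predecessor that ends last. Stop just before leaving the call, or at a packet with no predecessor. This yields a chain whose packets occupy consecutive slots and which starts no later than slot $T_k/2+1$. Thus $T_{k+1}-T_k\le2\max_{\rm chains}W$. Jensen's inequality and \eqref{eq:chains} give the first claim.

Tracing back from call $K$ to the first slot gives a concatenation of $K$ chains. The same count yields $\E e^{\delta T_K/2}\le e^{K\delta R/2}$, and Markov's inequality gives the second claim. The last claim holds because every $(i,1)$ has a path to every $(j,2b)$ through the root.
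\end{proof}

\begin{lemma}\label{lem:avg}
There is $a\in\mathbb Z^d$ for which $z\mapsto\langle a,z\rangle\bmod M$ is injective on $\mathcal Z$. If $\bar v=\frac1n\sum_iv_i$ satisfies $\|\bar v-p\|\le r$, then $\AVG$ returns the same vector $g$ to all agents, and $\|g-\bar v\|\le r/16$.
\end{lemma}
\begin{proof}
Draw $a$ uniformly from $\{0,\dots,M-1\}^d$. Let $v\ne0$ be an integer vector with $\|v\|_1\le18nd$, and pick $j$ with $v_j\neq0$. Given the other entries of $a$, at most $\gcd(v_j,M)\le18nd\le(18n)^d$ values of $a_j$ solve $\langle a,v\rangle\equiv0\pmod M$. The number of such vectors $v$ is at most
\[
2^d\binom{18nd+d}{d}\le\big(2e(18n+1)\big)^d\le(104n)^d .
\]
So injectivity fails with probability at most $(1872n^2/2^b)^d<1$.

By \eqref{eq:round}, $\|\sigma z_i-(v_i-p)\|\le\sigma\sqrt d/2=r/16$. Hence $z=\sum_iz_i$ satisfies $\|p+\sigma z/n-\bar v\|\le r/16$. It follows that
\[
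\|z\|_1\le\sqrt d\,\frac n\sigma\cdot\frac{17r}{16}=8.5\,nd .
\]
Thus $z\in\mathcal Z$. By linearity its residue is the output of $\SUM$, so every agent decodes $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma_k$ be the maximum of $\|\nabla f\|$ on the segment $[x^k,x^{k+1}]$. We show by induction that $\|\nabla f(x^k)\|\le r_k$ and $\Gamma_k\le r_{k+1}$. If the first inequality holds, Lemma~\ref{lem:avg} gives $\|g^k-\nabla f(x^k)\|\le r_k/16$. In a refinement, $\Gamma_k\le5r_k/16\le r_{k+1}$. In a move, the error is at most $\|g^k\|/4$, so smoothness gives $\Gamma_k\le\frac54\|g^k\|+\|g^k\|=r_{k+1}$. This completes the induction.

In particular, the sequence $(x^k,r_k,g^k)$ is common to all agents and, outside a null event, deterministic. The compressor affects only the times $T_k$.

In a move, $\langle\nabla f(x^k),g^k\rangle\ge\frac34\|g^k\|^2$. The descent lemma then gives $f(x^{k+1})\le f(x^k)-\|g^k\|^2/(4L)$, so
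\begin{equation}\label{eq:moves}
\sum_{k\text{ a move}}\|g^k\|^2\le4L\Delta .
\end{equation}
If $G_0=0$, there are no moves and \eqref{eq:grad}--\eqref{eq:K} are immediate. Otherwise $G_0\le r_k=2^{-k}r_0$ up to the first move, so its index satisfies $k_0\le\log_2(r_0/G_0)$. Each move sets the radius to $\frac94\|g^k\|$, and the refinements that follow halve it. Therefore
\begin{equation}\label{eq:radii}
\sum_{k>k_0}r_k^2\le\frac43\cdot\frac{81}{16}\cdot4L\Delta=27L\Delta .
\end{equation}
Since $\Gamma_k=G_0$ for $k<k_0$, we obtain
\[
\sum_{k\ge0}\Gamma_k^2\le27L\Delta+G_0^2\log_2(r_0/G_0).
\]

By Lemma~\ref{lem:time}, $\X_i^t\in\{x^k,x^{k+1}\}$ for all $i$ when $T_k\le t<T_{k+1}$. In these rounds the gradient norms at $\X_i^t$ and $\bar\X^t$ are at most $\Gamma_k$, and
\[
\sum_i\|\X_i^t-\bar\X^t\|^2\le\frac n4\|x^{k+1}-x^k\|^2 .
\]
Sum over all $t\ge0$ and use $\E[T_{k+1}-T_k]\le R$. This proves \eqref{eq:grad} and, with \eqref{eq:moves}, also \eqref{eq:cons}.

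Finally, $r_k>\epsilon$ holds for at most $\lceil\log_2^+(r_0/\epsilon)\rceil$ indices $k\le k_0$. By \eqref{eq:radii} it holds for at most $27L\Delta/\epsilon^2$ indices $k>k_0$. This proves \eqref{eq:K}, and Lemma~\ref{lem:time} gives the tail bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
We use a chain function with hidden directions and a soft projection, following Carmon et al.\ \cite{carmon}. Slowing a chain by random loss of information follows \cite{huang}. The additional step is to split each hidden direction into additive secret shares. A direction can then be found only after hearing from \emph{all} agents.

\vspace{.1cm}
\noindent{\bf Step 1: The global function.} Let $x=(x_1,\dots,x_N)$ with $x_l\in\R^m$, and let $x^0=0$. The integers $N$ and $m$ are chosen below. Draw $\pi_1,\dots,\pi_N$ independently and uniformly from $\{1,\dots,m\}$. With $\mathbf e_h$ the standard basis vectors, define
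\[
\omega(u)=\frac{u}{\sqrt{1+\|u\|^2}},\qquad y_l=\langle\mathbf e_{\pi_l},\omega(x_l)\rangle,\qquad y_0=1.
\]
Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Set
\[
F(x)=\sum_{l=1}^N\Big(\frac{\|x_l\|^2}8-\Psi(y_{l-1})(1+y_l)\Big).
\]
Since $|y_l|\le1$, we have $F(0)-\inf F\le2N$. Direct differentiation gives $\|\nabla y_l\|\le1$ and $\|\nabla^2y_l\|\le6$. Each summand involves at most two consecutive blocks. Treating odd and even $l$ separately shows that $F$ is $L_0$-smooth for an absolute constant $L_0$. We claim that
\begin{equation}\label{eq:large}
y_N<1/2\quad\Longrightarrow\quad\|\nabla F(x)\|\ge1/10 .
\end{equation}

Take the first $l$ with $y_l<1/2$. Then $\nabla_{x_l}F=x_l/4-\beta B\mathbf e_{\pi_l}$, where $B$ is the Jacobian of $\omega$ at $x_l$. Here $\beta=1+\Psi'(y_l)(1+y_{l+1})\ge1$ if $l<N$, and $\beta=1$ if $l=N$. Let $s=\sqrt{1+\|x_l\|^2}$. The symmetric matrix $B$ has eigenvalue $s^{-3}$ along $x_l$ and $s^{-1}$ on the orthogonal complement.

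If $\|x_l\|\le1$, then $\|\nabla_{x_l}F\|\ge2^{-3/2}-1/4>1/10$. Otherwise $\|\omega(x_l)\|>1/\sqrt2$, so the angle $\theta$ between $x_l$ and $\mathbf e_{\pi_l}$ lies in $(\pi/4,\pi]$. The component of $\nabla_{x_l}F$ along $x_l$ is $\|x_l\|/4-\beta s^{-3}\cos\theta$. The orthogonal component has length $\beta s^{-1}\sin\theta$. These two numbers add up to at least $1/4$, so $\|\nabla_{x_l}F\|\ge1/(4\sqrt2)$. This proves \eqref{eq:large}.

\vspace{.1cm}
\noindent{\bf Step 2: The local functions.} Let $\gamma_{i,l}$ be independent standard Gaussian vectors in $\R^m$, and define the shares
\[
w_{i,l}=\frac{\mathbf e_{\pi_l}}n+\gamma_{i,l}-\frac1n\sum_{j=1}^n\gamma_{j,l}.
\]
They satisfy $\sum_iw_{i,l}=\mathbf e_{\pi_l}$. Hence $F$ is the average of
\[
F_i(x)=\frac{\|x\|^2}8-\sum_{l=1}^N\Psi(y_{l-1})\big(1+n\langle w_{i,l},\omega(x_l)\rangle\big).
\]
Call the $l$th term of this sum \emph{link} $l$. It depends on the random data only through $\pi_{l-1}$ and $w_{i,l}$. Its value and gradient vanish wherever $y_{l-1}\le1/4$.

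\vspace{.1cm}
\noindent{\bf Step 3: The compressor.} Let $\hat Q(u;\xi)=\xi u$, where $\xi$ is a Bernoulli coin with mean $1-(1-\delta)^2\le2\delta$. Coins are independent across rounds and independent of the data and the seed. Assumption~\ref{as:q} then holds with equality.

Say that $i$ \emph{reaches} $j$ during $(t',t]$ if $i=j$, or if there are a path $i=i_0,\dots,i_r=j$ in $\mathcal G$ and rounds $t'<s_1<\dots<s_r\le t$ with $\xi_{i_{h-1}}^{s_h}=1$ for all $h$. Put $t_0=0$. Let $t_{k+1}$ be the first $t$ such that some agent is reached by all agents during $(t_k,t]$. The intervals $(t_k,t_{k+1}]$ are called \emph{phases}. Let $\kappa(t)=\max\{k:t_k\le t\}$ and $\Lambda=D+\ln n$. We choose the coins so that
\begin{equation}\label{eq:phases}
\E\,\kappa(T)\le\mu:=16\,\delta T/\Lambda+2 .
\end{equation}

If $\ln n\le3D$, all agents share one coin per round. Every vertex is at distance at least $D/2$ from some other vertex. So each phase contains at least $D/2$ successful rounds, and $\E\kappa(T)\le4\delta T/D\le16\delta T/\Lambda$.

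If $\ln n>3D$, the agents use independent coins. In this case $n>16$ and $\ln n\ge3\Lambda/4$. Let $s=\lfloor\ln n/(6\delta)\rfloor$. As $(1-\delta)^2\ge e^{-3\delta}$ for $\delta\le1/2$, an agent's coins are all $0$ in the $s$ rounds after $t_k$ with probability at least $n^{-1/2}$. The number of these silent agents is binomial with mean $\nu\ge4$. By Chebyshev's inequality, it is at most $1$ with probability at most $\nu/(\nu-1)^2<1/2$.

While two agents are silent, no agent is reached by all. So the phase lengths are i.i.d.\ and exceed $\ln n/(6\delta)$ with probability at least $1/2$. At most $A=6\delta T/\ln n$ of these long phases end by round $T$. Hence $\kappa(T)$ is less than the index of the $(\lfloor A\rfloor+1)$th long phase. That index has mean at most $2A+2\le\mu$, which proves \eqref{eq:phases}.

Set $N=\lceil4\mu\rceil+1$. Markov's inequality gives
\begin{equation}\label{eq:few}
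\PP(\kappa(T)\le N-2)\ge3/4 .
\end{equation}

\vspace{.1cm}
\noindent{\bf Step 4: One link per phase.} Condition on all coins and on the seed. In the \emph{truncated run}, queries made just after round $t$ (or before round $1$, if $t=0$) are answered with all links $l>\kappa(t)+1$ deleted. Call such a query \emph{lucky} if $y_l>1/4$ for some $l>\kappa(t)$. If the truncated run has no lucky query, then every deleted link vanishes to first order at the queried point. By induction, the truncated run then equals the real run.

Consider a query $x$ of agent $j$ after round $t$ in the truncated run, and put $k=\kappa(t)$. Since $\|\omega(x_l)\|\le1$, the set
\[
I_l=\{h:\langle\mathbf e_h,\omega(x_l)\rangle>1/4\}
\]
has at most $16$ elements. For $l>k+1$, the query is independent of $\pi_l$. Therefore $\PP(\pi_l\in I_l)\le16/m$.

Now let $l=k+1\le N$, and condition also on the data of all other levels. Link $l+1$ has not appeared in any answer so far. Link $l$ appears only in answers given after round $t_k$ has ended. As $t<t_{k+1}$, some agent $i_*$ does not reach $j$ during $(t_k,t]$. An erased message equals $0$ whatever its input. Hence $x$ is a function of the shares $(w_{i,l})_{i\ne i_*}$ alone.

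Let $\gamma'$ be $(\gamma_{i,l})_{i\in V}$ with $\mathbf e_{\pi_l}$ subtracted from block $i_*$. For $i\ne i_*$ we have $w_{i,l}=\gamma_i'-\frac1n\sum_{i'}\gamma'_{i'}$. So $I_l$ is a fixed function of $\gamma'$. Given $\pi_l=h$, the law of $\gamma'$ is the standard Gaussian law $\PP_0$ shifted by a unit vector. Its density $Z_h$ with respect to $\PP_0$ satisfies $\E_0Z_h^2=e$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\PP(\pi_l\in I_l)&=\frac1m\sum_{h=1}^m\E_0[Z_h\mathbf 1_{h\in I_l}]\\
&\le\frac1m\sum_{h=1}^m\sqrt{e\,\PP_0(h\in I_l)}\le\sqrt{16e/m}.
\end{align*}

If $\kappa(T)\le N-2$, link $N$ never appears in the truncated run. Its output is then independent of $\pi_N$, so it has $y_N>1/4$ with probability at most $16/m$. There are at most $nJ(T+1)$ queries. Choose $m\ge16$ so large that
\[
\big(nJ(T+1)N+1\big)\sqrt{16e/m}\le1/4 .
\]
A union bound and \eqref{eq:few} show that the real output has $y_N\le1/4$ with probability at least $1/2$. By \eqref{eq:large}, $\E\|\nabla F(\hat x)\|^2\ge1/200$.

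\vspace{.1cm}
\noindent{\bf Step 5: Scaling.} Put $f_i(x)=(L\lambda^2/L_0)F_i(x/\lambda)$ with $\lambda^2=L_0\Delta/(2NL)$. Then Assumption~\ref{as:f} holds, and
\[
\E\|\nabla f(\hat x)\|^2\ge\frac{L^2\lambda^2}{200L_0^2}=\frac{L\Delta}{400L_0N}.
\]
Since $N\le64\,\delta T/\Lambda+10$, the theorem follows.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}
The function $h$ is the average of $h_1=(1-n)f_1$ and $h_i=f_i$, $i\ge2$. Agent $1$ keeps a private point $x$, and all agents keep $(y,g,r)$. Initially $x=y=x^0$, $g=0$ and $r=r_0$. An iteration has three steps.
\begin{enumerate}[leftmargin=*]
\item Agent $1$ selects, by a fixed rule, a minimizer $z$ of
\[
\phi(z)=f_1(z)+\langle g,z-x\rangle+2\tau\|z-x\|^2
\]
over $\|z-x\|\le r/\tau$. If $z$ is on the boundary, set $x^+=z$ and $r^+=r$. If $z$ is interior and $6r\le\epsilon$, return $z$. Otherwise set $x^+=x$ and $r^+=r/2$. One call to $\SUM$ announces the case.
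\item Compute $y^+=\AVG(nx^+,0,\dots,0;\,y,2r/\tau)$.
\item Compute $g^+=\AVG(\nabla h_1(y^+),\dots,\nabla h_n(y^+);\,g,2r)$.
\end{enumerate}

We first check the invariant
\begin{equation}\label{eq:inv}
\|x-y\|\le r/(4\tau),\qquad\|\nabla h(y)-g\|\le r/4 ,
\end{equation}
which holds initially. It implies $\|x^+-y\|\le5r/(4\tau)$. So Lemma~\ref{lem:avg} applies in step 2 and gives $\|y^+-x^+\|\le r/(8\tau)$. Then $\|y^+-y\|\le11r/(8\tau)$, and hence $\|\nabla h(y^+)-g\|\le13r/8$. So the lemma applies in step 3 and gives $\|g^+-\nabla h(y^+)\|\le r/8$. As $r^+\ge r/2$, \eqref{eq:inv} is preserved.

By \eqref{eq:inv}, $\|\nabla h(x)-g\|\le r/2$. In the boundary case, $\phi(z)\le\phi(x)$ and the smoothness of $h$ give
\[
f(z)\le f(x)+\frac r2\|z-x\|-\frac{3\tau}2\|z-x\|^2=f(x)-\frac{r^2}\tau .
\]
In the interior case $\nabla\phi(z)=0$, so
\[
\|\nabla f(z)\|\le4\tau\|z-x\|+\|\nabla h(z)-g\|\le4r+\tfrac32r\le6r .
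\]
The returned point is therefore $\epsilon$-stationary.

The radius is halved only when $6r>\epsilon$, so $r>\epsilon/12$ throughout. There are thus at most $144\tau\Delta/\epsilon^2$ boundary iterations, at most $\log_2(12r_0/\epsilon)$ halvings, and one final iteration. The number of iterations is deterministic, and each makes at most three calls to $\SUM$. Lemma~\ref{lem:time} completes the proof.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{choco} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{ICML}, 2019.
\bibitem{ticopd} H. Liu, C.-Y. Yau, and H.-T. Wai, ``A two-timescale primal-dual algorithm for decentralized optimization with compression,'' arXiv:2501.05701, 2025.
\bibitem{ticopd2} H. Liu, C.-Y. Yau, and H.-T. Wai, ``Decentralized stochastic optimization over unreliable networks via two-timescales updates,'' arXiv:2502.08964, 2025.
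\bibitem{beer} H. Zhao, B. Li, Z. Li, P. Richt\'arik, and Y. Chi, ``BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression,'' in \emph{NeurIPS}, 2022.
\bibitem{motef} R. Islamov, Y. Gao, and S. U. Stich, ``Towards faster decentralized stochastic optimization with communication compression,'' in \emph{ICLR}, 2025.
\bibitem{cedef} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.
\bibitem{ascent} S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' in \emph{NeurIPS}, 2022.
\bibitem{sunhong} H. Sun and M. Hong, ``Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms,'' \emph{IEEE Trans. Signal Process.}, 2019.
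\bibitem{ludesa} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, 1979.
\bibitem{bonawitz} K. Bonawitz, F. Salehi, J. Kone\v{c}n\'y, B. McMahan, and M. Gruteser, ``Federated learning with autotuned communication-efficient secure aggregation,'' arXiv:1912.00131, 2019.
\bibitem{intsgd} K. Mishchenko, B. Wang, D. Kovalev, and P. Richt\'arik, ``IntSGD: Adaptive floatless compression of stochastic gradients,'' arXiv:2102.08374, 2021.
\bibitem{moniqua} Y. Lu and C. De Sa, ``Moniqua: Modulo quantized communication in decentralized SGD,'' in \emph{ICML}, 2020.
\bibitem{davies} P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, ``New bounds for distributed mean estimation and variance reduction,'' in \emph{ICLR}, 2021.
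\bibitem{zoom} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, 2000.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{dane} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{ICML}, 2014.
\bibitem{bylinkin} D. Bylinkin and A. Beznosikov, ``Accelerated methods with compressed communications for distributed optimization problems under data similarity,'' arXiv:2412.16414, 2024.
\bibitem{justesen} J. Justesen, ``A class of constructive asymptotically good algebraic codes,'' \emph{IEEE Trans. Inf. Theory}, 1972.
\bibitem{leighton} F. T. Leighton, \emph{Introduction to Parallel Algorithms and Architectures}. Morgan Kaufmann, 1992.
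\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\end{thebibliography}

\end{document}
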